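# A Sharp Limit on Recovering Many Sparse Cluster Centers from a Warm Start, under a Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. (2014) recover $K$ sparse cluster centers in one pass, from a number of points linear in the sparsity $s$. They require the initial error $\Delta$ and the noise level $\sigma$ to be small compared with $1-\rho$, where $\rho$ bounds the overlap between centers. We determine how far this condition can be relaxed. Our setting is equally weighted spherical Gaussians with centers of norm $1-o(1)$, constant target accuracy, and dimension $d\ge K\to\infty$. Put $\tau=\sigma\sqrt{2\ln K}$. If

$$\Delta^2<\frac{1-\rho}{2}\quad\text{and}\quad \tau^2<\min\left\{1-\rho-\Delta^2,\ \frac{(1-\Delta^2)(2-2\rho-\Delta^2)^2}{4(1-\rho^2-\Delta^2)}\right\},$$

then a single-pass polynomial-time algorithm succeeds with $O(Ks\ln d)+K^{O(1)}$ points. If either inequality is reversed, the $k$-part bipartite planted clique conjecture implies that polynomial-time algorithms need more than $K^{1+c}s$ points, for some $c>0$ and $s$ any fixed integer power of $K$. With unlimited time and $0<\Delta^2<(1-\rho)/2$, the threshold is unconditionally $\tau^2=(1-\rho)/(1+\rho)$. Under the conjecture, a statistical-computational gap therefore remains for every fixed $\Delta$ in this range, however small.

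## 1. Introduction

Many clustering algorithms first find rough centers and then refine them. Computational difficulty is usually attributed to the first stage, and the second is expected to run at the statistically optimal rate.

Yi et al. (2014) analyze the second stage for unit, $s$-sparse centers in $\mathbb R^d$ whose inner products are at most $\rho$. Their sample size is proportional to $s\ln d$, provided each initial center has error at most

$$\Delta_{\max}=\frac{1-\rho}{2}-\sigma\sqrt{5\ln(3K)}.\tag{1}$$

With equal weights, each center is seen in only a $1/K$ fraction of the data, so the natural benchmark is about $Ks\ln d$ points. Condition (1) asks for a better start when there is more noise. We study the following question:

*For which initial errors and noise levels can an efficient algorithm recover the centers from about $Ks\ln d$ points?*

We find the exact boundary for equal weights, nearly unit centers and constant accuracy, as $K\to\infty$. The sample size may include an additive term $K^{O(1)}$ that does not depend on $s$ or $d$. The boundary comes from three examples, which we call the pair, the star and the crowd. Each is hard under a planted clique conjecture of Brennan & Bresler (2020), regardless of memory or number of passes. A single-pass algorithm shows that there is no further obstruction.

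We also find the boundary for unlimited running time. As long as the initial error is positive and less than half the separation, this boundary does not depend on it. Under the conjecture, the tradeoff between noise and initialization in (1) is thus real, and its cause is computational.

Section 2 discusses earlier work. Section 3 gives the examples and the algorithm, and Section 4 states the theorems. Section 5 compares the conditions numerically, and Section 6 concludes. The appendices contain the proofs.

## 2. Related work

**Refining a warm start** Regev & Vijayaraghavan (2017) showed that $\sigma\sqrt{\ln K}$ is the order of separation at which polynomially many samples suffice. Kwon & Caramanis (2020) proved that EM then needs $\widetilde O(Kd)$ points when started within $1/16$ of the separation. Segol & Nadler (2021) extended convergence to any fraction below $1/2$, with a separation constant that diverges as the fraction approaches $1/2$. These results do not give sharp constants. Romanov et al. (2022) obtained a sharp statistical threshold for random dense centers by relating learning to channel decoding. We use the same connection, but for worst-case sparse centers and polynomial time.

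**Hardness of sparse clustering** Azizyan et al. (2013) studied minimax rates for two clusters. Computational lower bounds are known for statistical queries (Fan et al., 2018), for low-degree polynomials (Löffler et al., 2022; Even et al., 2025), and by reduction (Brennan & Bresler, 2020). In these works the learner has no initial centers that distinguish the clusters. Our pair example is a version of this known hardness. The star and the crowd stay hard even though each initial center is much closer to its own center than to any other. We know of no earlier lower bound for Gaussian mixtures that locates this threshold.

**Techniques** Our reduction uses Gaussian rejection kernels (Ma & Wu, 2015; Brennan et al., 2018), the dense Bernoulli rotations of Brennan & Bresler (2020), and validation on held-out data (Gao et al., 2017). Random rotation matrices appear in Brennan & Bresler (2020) and Bresler & Jiang (2023). We fill the matrix with posterior samples of the cluster labels, which makes the output consistent with the warm start. The upper bounds use the I-MMSE identity (Guo et al., 2005), fractional moments in the manner of Gallager (1965), and Gaussian cloning (Brennan et al., 2018).

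## 3. Warm-started Clustering as Decoding from a Projection

Fix constants $\rho\in[0,1)$, $\Delta>0$ and $\tau>0$. Let $d\ge K\to\infty$ and $\sigma^2=\tau^2/(2\ln K)$. An *instance* consists of $s$-sparse centers $c_1,\dots,c_K\in\mathbb R^d$ and fixed initial centers $v_1,\dots,v_K$ such that

$$1-\frac1{\ln K}\le\|c_k\|^2\le1,\qquad \langle c_k,c_l\rangle\le\rho\ \ (k\ne l),\qquad \|v_k-c_k\|\le\Delta .$$

The data are independent copies of $x=c_z+g$, where $z$ is uniform on $[K]$ and $g\sim\mathcal N(0,\sigma^2I)$. An algorithm knows the parameters and the $v_k$. It achieves *$\epsilon$-recovery* if it outputs $K$ vectors and every center is within $\epsilon$ of one of them.

Real arithmetic and Gaussian sampling have unit cost. Implicit constants may depend on the fixed parameters, including $\epsilon$, but not on $K$, $s$ or $d$. Define

$$\Delta_0=\sqrt{\frac{1-\rho}2},\qquad \Psi(r)=\frac{(1-r^2)(2-2\rho-r^2)^2}{4(1-\rho^2-r^2)}\quad(0\le r\le\Delta_0).$$

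For $\Delta<\Delta_0$, let $\tau_*^2=\min\{1-\rho-\Delta^2,\Psi(\Delta)\}$.

Let $P$ be the orthogonal projection onto a known subspace $V$, initially the span of the $v_k$. We call $u_k=Pc_k$ the *visible* part of a center and $w_k=c_k-u_k$ its *hidden* part. If $Px$ reveals the label of a point, averaging recovers the hidden part. Our examples prevent this.

**Three examples** Take $0<\delta\le\min\{\Delta,\Delta_0\}$ and put $a=\sqrt{1-\delta^2}$. Reserve coordinates $e_0,\dots,e_K$ for the visible parts, and divide the other coordinates into $J$ equal blocks. Let $f_j$ be an $(s-2)$-sparse vector supported on block $j$. Set

$$c_k=u_k+\sum_{j=1}^J b_{kj}f_j,\qquad v_k=u_k,$$

where coefficients not specified below are zero.

- **Pair.** Take $\delta=\Delta_0$, $J=1$, $b_{11}=1$ and $b_{21}=-1$. Let $u_1=u_2=ae_1$, and $u_l=e_l$ for $l\ge3$. Two clusters share an initial center.
- **Star.** Take $J=1$ and $b_{11}=1$. Let $u_1=ae_1$, and $u_l=(\rho/a)e_1+he_l$ for $l\ge2$, where $h^2=1-\rho^2/a^2$. One partly hidden center is surrounded by $K-1$ known ones.
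- **Crowd.** Take $J=K$ and $b_{kk}=1$. Let $u_k=\sqrt\rho\,e_0+he_k$, where $h^2=1-\rho-\delta^2$. Every center is partly hidden.

We require $\|f_1\|=\delta$ when $J=1$, and $\delta^2-1/\ln K\le\|f_j\|^2\le\delta^2$ in the crowd. All three are valid instances. For the star, this uses $a^2>\rho$.

**The algorithm** Algorithm 1 estimates the centers whose labels can currently be decoded. It then adds these estimates to $V$, which makes further labels decodable. For $\Delta<\Delta_0$ and $\tau<\tau_*$, its parameters are

$$\beta=\Delta_0(\Delta_0-\Delta),\quad \lambda=\frac{4\ln K}{\beta},\quad p=\frac16\Big(1-\frac{\tau^2+\Delta^2}{1-\rho}\Big),\quad \eta=\frac{\epsilon p}{100},$$

and $H=\lceil C(\sigma^2s\ln d+\ln K)\rceil$ for a large constant $C$. Given points $\widehat u_l\in V$, let $\widehat q_l$ be the density of $\mathcal N(\widehat u_l,\sigma^2I_V)$, and define

$$A_k=\Big\{y\in V:\ \sum_{l\ne k}\widehat q_l(y)\le\eta\,\widehat q_k(y)\Big\}.\tag{2}$$

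> **Algorithm 1** Recovering Sparse Centers by Enlarging the Visible Subspace
>
> **Input:** the initial centers and a sufficiently small accuracy $\epsilon$.
>
> Set $V=\operatorname{span}(v_1,\dots,v_K)$ and $S=[K]$. While $S\neq\emptyset$, for at most $\lceil p^{-1}\ln K\rceil+1$ rounds:
>
> 1. From $K^{O(1)}$ fresh points, with $y_i=Px_i$, compute for every $k\in[K]$
> $$\widehat u_k=\frac{\sum_i e^{\lambda\langle v_k,y_i\rangle}y_i}{\sum_i e^{\lambda\langle v_k,y_i\rangle}}-\lambda\sigma^2v_k .$$
> 2. From $KH$ fresh points, compute for every $k\in S$ the number $N_k$ and the mean $\bar x_k$ of the points with $Px\in A_k$.
> 3. For every $k\in S$ with $N_k\ge pH/2$, obtain $\widehat c_k$ by keeping the $s$ entries of $\widehat u_k+(I-P)\bar x_k$ that are largest in magnitude.
> 4. Remove these indices from $S$ and add their estimates to $V$.
>
> **Return** $\widehat c_1,\dots,\widehat c_K$.

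## 4. Main Theoretical Result

The computational lower bound assumes the following weak form of the $k$-part bipartite planted clique conjecture (Brennan & Bresler, 2020, Conjecture 2.3).

**Conjecture ($k$-BPC).** *Consider an $N\times M$ binary matrix whose rows are divided into $R$ equal groups. Under the null, the entries are independent fair bits. Under the alternative, we also choose one uniformly random row from each group and a uniformly random set of $R'$ columns, and set the resulting submatrix to one. Suppose $N$ and $M$ are polynomially related, $R=o(\sqrt N)$ and $R'=o(\sqrt M)$. Then no randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large sizes.*

**Theorem 1.** *Assume $k$-BPC. Suppose that $\Delta\ge\Delta_0$, or that $\Delta<\Delta_0$ and $\tau>\tau_*$. There is $c=c(\rho,\Delta,\tau)>0$ with the following property. Fix any $\epsilon<\min\{\Delta,\Delta_0\}$ and any integer $\kappa\ge1$, and let*

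$$s=K^\kappa,\qquad d=(Ks)^3+K+1,\qquad n\le K^{1+c}s.\tag{3}$$

*No polynomial-time algorithm achieves $\epsilon$-recovery from $n$ points with probability at least $2/3$ on all instances for all large $K$.*

The next theorem shows that this boundary is exact.

**Theorem 2.** *Suppose $\Delta<\Delta_0$ and $\tau<\tau_*$. For every sufficiently small fixed $\epsilon>0$, Algorithm 1 satisfies $\max_k\|\widehat c_k-c_k\|\le\epsilon$ with probability $1-o(1)$. It makes one pass over $O(Ks\ln d)+K^{O(1)}$ points, runs in polynomial time, and stores $O(Kd)$ numbers.*

Without a time limit, the threshold is $\Psi(0)=(1-\rho)/(1+\rho)$.

**Theorem 3.** *(a) If $\tau^2>\Psi(0)$, there are $c,\epsilon>0$ such that, for every integer $\kappa\ge1$ and the sizes (3), every estimator achieves $\epsilon$-recovery with worst-case probability $o(1)$.*

*(b) If $\tau^2<\Psi(0)$ and $\Delta<\Delta_0$, then for every fixed $\epsilon>0$ some estimator achieves $\epsilon$-recovery with probability $1-o(1)$ from $O(Ks\ln d\ln K)+K^{O(1)}$ points.*

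Call $(\rho,\Delta,\tau)$ *attainable* if for all $\epsilon,c>0$ there is $\kappa$ such that $K^{1+c}s\ln d+K^\kappa$ points suffice for $\epsilon$-recovery, with probability $2/3$, on all instances with $K$ large.

**Corollary 1.** *Let $0<\Delta<\Delta_0$. Then $\tau_*^2<\Psi(0)$, and the triple $(\rho,\Delta,\tau)$ is*

- *attainable in polynomial time if $\tau^2<\tau_*^2$;*
- *attainable, but under $k$-BPC not in polynomial time, if $\tau_*^2<\tau^2<\Psi(0)$;*
- *not attainable if $\tau^2>\Psi(0)$.*

The corollary follows because $K^{1+c/2}s\ln d+K^\kappa\le K^{1+c}s$ for the sizes (3) and large $K$. The strict inequality $\tau_*^2<\Psi(0)$ is checked after Lemma 3.

**Remark** First, the transition is abrupt. For $\Delta<\Delta_0$ and $\tau<\tau_*$, any constant accuracy can be reached. For $\tau>\tau_*$ and the sizes (3), the conjecture implies that no efficient algorithm can guarantee even a one percent improvement on the initial error.

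Second, all three examples are needed. For small $\Delta$ and $\rho>0$, the star determines $\tau_*$. As $\Delta\to\Delta_0$, the ratio $\Psi(\Delta)/(1-\rho-\Delta^2)$ tends to $9(1+\rho)/(8(1+2\rho))$, so the crowd takes over when $\rho<1/7$.

Third, Yi et al. take the norms to be exactly one. Our upper bounds cover that case, and the pair and the star have exactly unit centers. Only the reduction for the crowd uses the tolerance $1/\ln K$.

## 5. Numerical Comparison

Table 1 evaluates the limiting noise conditions. Condition (1) becomes $\tau<\sqrt{2/5}\,((1-\rho)/2-\Delta)$. The population EM condition of Segol & Nadler (2021) becomes $\tau<\frac14\sqrt{1-\rho}\,(\Delta_0-\Delta)/(\Delta_0+\Delta)$. Both papers also prove convergence rates, and we compare only the admissible parameters.

*Table 1. Supremum of the admissible $\tau$ as $K\to\infty$.*

| $\rho$ | $\Delta$ | Yi et al. | Segol & Nadler | Polynomial time ($\tau_*$) | Unlimited time |
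|---|---|---|---|---|---|
| 0 | 0.1 | 0.253 | 0.188 | 0.995 | 1 |
| 0 | 0.6 | none | 0.020 | 0.800 | 1 |
| 0.5 | 0.1 | 0.095 | 0.118 | 0.573 | 0.577 |
| 0.5 | 0.4 | none | 0.020 | 0.501 | 0.577 |

## 6. Conclusions

For many equally weighted clusters and constant accuracy, condition (1) can be relaxed to $\Delta<\Delta_0$ and $\tau<\tau_*$, at an additive cost of $K^{O(1)}$ points. Under $k$-BPC, an efficient algorithm cannot go beyond this boundary. We have not treated the critical case $\tau=\tau_*$, unequal weights, or the best exponent of $K$ outside the region.

## A. Proof of Theorem 1

We first show that in each example the visible coordinates say little about the hidden coefficients. Let $y=u_z+g\in\mathbb R^{K+1}$ and $\bar b_j(y)=\mathbb E[b_{zj}\mid y]$. In all three examples, $\mathbb E b_{zj}^2\le2/K$.

**Lemma 1.** *Consider the pair, the star with $\tau^2>\Psi(\delta)$, or the crowd with $\tau^2>1-\rho-\delta^2$. There is $\gamma>0$ such that $\mathbb E\,\bar b_j(y)^2\le K^{-1-\gamma}$ for all $j$ and all large $K$. For the star with $\tau^2>\Psi(0)$, $\gamma$ stays bounded away from zero as $\delta\to0$.*

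*Proof.* For the pair, $\bar b_1=0$. In the other cases $\bar b_j$ is the posterior probability $\pi_j(y)$ of label $j$, and by symmetry we may take $j=1$. We have $\mathbb E\pi_1^2=K^{-1}\mathbb E[\pi_1\mid z=1]$.

For $l\ge2$, write $u_l-u_1=he_l-h'e_1$. Here $h'=a-\rho/a$ in the star and $h'=h$ in the crowd, so $h,h'\in(0,1]$. In both cases the hypothesis says exactly that

$$t:=\tfrac13\big(h\tau-\tfrac12(h^2+h'^2)\big)>0 .$$

Given $z=1$,

$$\sigma^2\ln(\pi_l/\pi_1)=hg_l-h'g_1-\tfrac12(h^2+h'^2).$$

We have $\Pr(g_1>t)\le K^{-t^2/\tau^2}$. Since $t<\tau$, we also have $\Pr(g_l\ge\tau-t)=K^{-(1-t/\tau)^2-o(1)}$. Hence some $l\ge2$ has $g_l\ge\tau-t$, except with probability $\exp(-K^{\Omega(1)})$.

Outside these two exceptional events, $\pi_1\le e^{-t/\sigma^2}=K^{-2t/\tau^2}$. Thus $\gamma=\min\{t,t^2\}/(2\tau^2)$ works. The last claim holds because $t$ is continuous at $\delta=0$. ∎

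Set $\delta=\min\{\Delta,\Delta_0\}$. Under the hypotheses of Theorem 1, Lemma 1 applies to one of the examples. Fix that example and let $c=\min\{\gamma/2,1/4\}$. We turn a recovery algorithm into a test for $k$-BPC.

**The source instance.** Put

$$R=\lceil\sqrt s\rceil,\quad L=R\lceil\ln s\rceil,\quad M=(Ks)^3,\quad s_0=s-\lceil s^{3/4}\rceil .$$

Use $R+1$ groups of $L$ rows, and $M$ columns with a planted set $\mathcal C$ of size $Js_0$. These sizes satisfy the conditions of the conjecture. Identify the columns with the hidden coordinates, and set the last group of rows aside.

Let $f_j$ be $\alpha$ times the indicator of the planted columns in block $j$. Here $\alpha=\delta/\sqrt{s_0}$ if $J=1$, and $\alpha=\delta/\sqrt s$ in the crowd. In the crowd, the hypergeometric Chernoff bound shows that with probability $1-o(1)$ every block contains between $s-2s^{3/4}$ and $s-2$ planted columns. The $f_j$ therefore define a valid instance with probability $1-o(1)$.

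**Step 1: Gaussian entries.** Let $\theta=1/\ln s$, and let $\varphi_\theta$ be the density of $\mathcal N(\theta,1)$. Replace each one by a draw from $\varphi_\theta$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$, using rejection sampling from $\varphi_0$.

The negative part of $2\varphi_0-\varphi_\theta$ lies beyond $(\ln2)/\theta$, so its mass is $e^{-\Omega(\ln^2s)}$. Up to total variation $o(1)$, the resulting matrix $Z$ thus has independent standard Gaussian entries, shifted by $\theta$ on the planted submatrix if there is one.

**Step 2: posterior samples.** Let $q=\lceil K^{1+c}s/R\rceil$. Do the following independently for each of the first $R$ groups. Draw $y_1,\dots,y_q$ from the known visible mixture. For each $i$, draw labels $z_{i1},\dots,z_{iL}$ independently from the posterior given $y_i$. For each block $j$, form the $q\times L$ matrix

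$$B_j(i,\ell)=b_{z_{i\ell},\,j}.$$

Each entry of $B_j^\top B_j$ is a sum of $q$ independent terms, bounded by one in absolute value and with second moment at most $2/K$. On the diagonal, each term has mean at most $2/K$. Off the diagonal, conditional independence gives the mean $\mathbb E\bar b_j^2\in[0,K^{-1-\gamma}]$.

Since $q/K\ge\sqrt s/2$, Bernstein's inequality puts each entry within $\sqrt{q/K}\ln s$ of its mean, except with probability $e^{-\Omega(\ln^2s)}$. There are polynomially many entries over all groups and blocks. Bounding the norm of $B_j^\top B_j$ by its largest absolute row sum, we find that with probability $1-o(1)$ all these matrices satisfy

$$\|B_j\|^2\le\frac{2q}K+\frac{Lq}{K^{1+\gamma}}+L\sqrt{\frac qK}\ln s
=O\big(\sqrt sK^c+sK^{c-\gamma}\ln s+s^{3/4}K^{c/2}\ln^2s\big).$$

The right side is $s^{1-\Omega(1)}$, whereas $(\sigma\theta/\alpha)^2=\Theta(s/\ln^3s)$. Hence $\|B_j\|\le\sigma\theta/\alpha$ throughout, with probability $1-o(1)$. If this fails, the test accepts the null.

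**Step 3: the data.** For each group, let $Z_j$ be the submatrix of $Z$ on that group and block $j$. With $W_j$ a fresh standard Gaussian matrix, form

$$X_j=\frac\alpha\theta B_jZ_j+\Big(\sigma^2I-\frac{\alpha^2}{\theta^2}B_jB_j^\top\Big)^{1/2}W_j .$$

The $i$-th point of the group consists of $y_i$ followed by the $i$-th rows of $X_1,\dots,X_J$.

Under the alternative, condition on $\mathcal C$ and on the planted rows, and let $\ell_*$ be the planted row of this group. Given all the visible points and labels, row $i$ of $X_j$ has mean $b_{z_{i\ell_*},j}f_j$, and the noise entries are independent $\mathcal N(0,\sigma^2)$. They are also independent across groups and blocks, which use disjoint entries of $Z$.

The pairs $(y_i,z_{i\ell_*})$ are independent copies of $(y,z)$. Up to total variation $o(1)$, we have therefore produced $Rq\ge n$ independent points from the instance defined by the $f_j$.

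**Step 4: the test.** Run the algorithm on $n$ of these points with $v_k=u_k$, stopping it at its polynomial time bound. Restrict each output to block 1, and normalize it if it is nonzero. Reject the null if one of these unit vectors has inner product greater than $\ln s$ with a held-out row of $Z$.

Under the null, the held-out rows are independent of the outputs. The rejection probability is at most $KLe^{-(\ln^2s)/2}+o(1)=o(1)$.

Under the alternative, with probability at least $2/3-o(1)$ some restricted output is within $\epsilon$ of $f_1$. Its normalization has inner product at least $(\|f_1\|^2-\epsilon^2)^{1/2}=\Omega(1)$ with $f_1$. On block 1, the planted held-out row equals $(\theta/\alpha)f_1$ plus independent standard noise. Since $\theta/\alpha=\Theta(\sqrt s/\ln s)$, the test rejects with probability at least $2/3-o(1)$.

The two errors sum to at most $1/3+o(1)$, contradicting the conjecture. ∎

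## B. Proof of Theorem 2

For a subspace $V$, let $Q_k=\mathcal N(u_k,\sigma^2I_V)$, with density $q_k$. All $o(1)$ terms below are uniform over instances, subspaces and indices. We begin with Step 1 of the algorithm.

**Lemma 2.** *If $\Delta<\Delta_0$ and $K$ is large, then $\langle v_k,c_k-c_l\rangle\ge\beta$ for all $l\ne k$. If moreover $V$ contains all the $v_k$ and $\dim V\le2K$, then Step 1 with $K^{O(1)}$ points gives $\max_k\|\widehat u_k-u_k\|\le K^{-2}$ with probability at least $1-1/K$.*

*Proof.* We have $\|c_k-c_l\|\ge2\Delta_0-o(1)$. Hence

$$2\langle v_k,c_k-c_l\rangle=\|v_k-c_l\|^2-\|v_k-c_k\|^2+o(1)\ge(2\Delta_0-\Delta)^2-\Delta^2-o(1)=4\beta-o(1).$$

Replacing the sums in Step 1 by expectations gives $\sum_l\omega_lu_l$, with probability weights $\omega_l\propto e^{\lambda\langle v_k,c_l\rangle}$. Since $1-\omega_k\le Ke^{-\lambda\beta}=K^{-3}$, this vector is within $2K^{-3}$ of $u_k$.

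We have $\|v_k\|\le2$, and both $\lambda$ and $\lambda^2\sigma^2$ are $O(\ln K)$. Therefore

$$\mathbb Ee^{\lambda\langle v_k,y\rangle}\ge K^{-O(1)},\qquad \mathbb E\big[e^{2\lambda\langle v_k,y\rangle}(1+\|y\|^2)\big]\le K^{O(1)} .$$

Chebyshev's inequality and a union bound finish the proof. ∎

The next lemma shows that, below the threshold of the star, centers already recovered do not obscure any cluster.

**Lemma 3.** *Let $0\le r\le\Delta_0$ and $\tau^2<\Psi(r)$. There is $\epsilon_0>0$ with the following property. Suppose $\|w_k\|\le r$ for all $k$, and $\|w_l\|\le\epsilon_0$ for all $l$ in a set $F$. Then for every fixed $\eta'>0$ and every $k$,*

$$Q_k\Big(\sum_{l\in F\setminus\{k\}}q_l>\eta'q_k\Big)=o(1).$$

*Proof.* Define

$$\vartheta=\frac{2-2\rho-r^2}{2\,(1-\rho^2/(1-r^2))},\qquad G(\xi,t)=\vartheta(1+\xi-2t)-\vartheta^2(1-t^2/\xi).$$

Since $1-r^2>\rho$, we have $\vartheta\in(0,1]$. Substitution gives $G(1-r^2,\rho)=\Psi(r)$. Differentiation shows that $G$ is decreasing in $t$ for $t\le\xi$, and strictly increasing in $\xi$ for $\xi>t\ge0$.

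Fix $l\in F\setminus\{k\}$, and put $\xi=\|u_k\|^2$ and $t=\langle u_k,u_l\rangle$. Then

$$\xi\ge1-r^2-o(1),\qquad t\le\rho+\epsilon_0,\qquad 1-\epsilon_0^2-o(1)\le\|u_l\|^2\le1 .$$

For $y=u_k+g$,

$$\sigma^2\ln(q_l/q_k)=\langle g,u_l-u_k\rangle-\tfrac12\|u_l-u_k\|^2 .$$

Let $E$ be the event that the component of $g$ along $u_k$ has length at most $\sqrt\sigma$. This event does not depend on $l$ and has probability $1-o(1)$. The remaining component of $g$ contributes an independent Gaussian of variance at most $\sigma^2(1-t^2/\xi)$. Thus

$$\mathbb E_{Q_k}\big[(q_l/q_k)^\vartheta\mathbf 1_E\big]\le\exp\Big(-\frac{G(\xi,t)-\epsilon_0^2-o(1)}{2\sigma^2}\Big).$$

For small $\epsilon_0$, monotonicity gives $G(\xi,t)\ge G(1-r^2,\rho+\epsilon_0)-o(1)$. By continuity, we can choose $\epsilon_0$ so that the numerator in the exponent exceeds $\tau^2$ by a positive constant. The expectation is then at most $K^{-1-\Omega(1)}$. Finally, apply $(\sum_l x_l)^\vartheta\le\sum_l x_l^\vartheta$ and Markov's inequality. ∎

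For $r>0$, the same function gives $\Psi(r)=G(1-r^2,\rho)<G(1,\rho)\le\Psi(0)$, where the last step maximizes over $\vartheta$. This proves the strict inequality in Corollary 1.

The main step shows that, below the threshold of the crowd, the remaining clusters cannot all obscure one another.

**Lemma 4.** *Let $\Delta<\Delta_0$ and $\tau<\tau_*$, and take $\epsilon_0$ from Lemma 3 with $r=\Delta$. Suppose $V$ contains all the $v_k$, $S$ is nonempty, and $\|w_l\|\le\epsilon_0$ for $l\notin S$. For every fixed $\eta'\in(0,1)$ and large $K$, at least $p|S|$ indices $k\in S$ satisfy*

$$Q_k\Big(\sum_{l\ne k}q_l\le\eta'q_k\Big)\ge2p .$$

*Proof.* Every $w_k$ has norm at most $\Delta$, because $v_k\in V$. If $|S|=1$, Lemma 3 suffices. Otherwise let $z$ be uniform on $S$ and $y\sim Q_z$. Let $\pi_k(y)$ be the posterior in this smaller mixture, and let $z'$ be a fresh draw from it.

For a bounded random vector $U$ and an independent standard Gaussian vector $W$, the I-MMSE identity (Guo et al., 2005) states that

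$$\frac{d}{dt}I(U;\sqrt t\,U+W)=\tfrac12\operatorname{mmse}(t).$$

Here $\operatorname{mmse}(t)$ is the mean squared error of the posterior mean, which is nonincreasing in $t$. Take $U=u_z$, whose entropy is at most $\ln K$, and integrate up to $t=\sigma^{-2}$. This gives

$$\tfrac12\mathbb E\|u_z-u_{z'}\|^2=\operatorname{mmse}(\sigma^{-2})\le2\sigma^2\ln K=\tau^2 .$$

For the hidden parts,

$$\tfrac12\mathbb E\|w_z-w_{z'}\|^2=\mathbb E\|w_z-\mathbb E[w_z\mid y]\|^2\le\Delta^2.$$

Adding the two bounds and using the separation of the centers,

$$(1-\rho-o(1))\Pr(z\ne z')\le\tfrac12\mathbb E\|c_z-c_{z'}\|^2\le\tau^2+\Delta^2 .$$

Hence $\mathbb E\pi_z(y)=\Pr(z=z')\ge5p$, and so $\Pr(\pi_z\ge p)\ge4p$.

We next show that such a posterior is usually close to one. Let $D_k=\ln\sum_{l\in S\setminus\{k\}}q_l/q_k$. By Lemma 2, its derivative in the direction $v_k/\|v_k\|$ is everywhere at most $-\beta/(2\sigma^2)$. On each line in that direction, the set where $\ln(\eta'/2)\le D_k\le\ln(1/p)$ therefore has length $O(\sigma^2)$. Its $Q_k$-probability is $O(\sigma)=o(1)$.

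Since $\pi_z\ge p$ implies $D_z\le\ln(1/p)$, we obtain $\Pr(D_z\le\ln(\eta'/2))\ge4p-o(1)$. Lemma 3 bounds the contribution of the indices outside $S$ by $\eta'/2$, with probability $1-o(1)$. The probabilities in the statement thus average at least $3p$ over $S$, so at least a $p$ fraction of them are at least $2p$. ∎

**Lemma 5.** *If $\max_l\|\widehat u_l-u_l\|\le K^{-2}$, then for fixed $\eta,\eta'>0$ the sets (2) satisfy*

$$\sum_{l\ne k}Q_l(A_k)\le\eta+o(1),\qquad Q_k(A_k)\ge Q_k\Big(\sum_{l\ne k}q_l\le\eta'q_k\Big)-\frac{\eta'}\eta-o(1).$$

*Proof.* The total variation distances between $q_l$ and $\widehat q_l$ sum to $O(1/(K\sigma))=o(1)$. Integrating the inequality in (2) over $A_k$ gives the first claim. For the second, let $B=\{\sum_{l\ne k}q_l\le\eta'q_k\}$. Then

$$\int_{B\setminus A_k}\widehat q_k\le\frac1\eta\sum_{l\ne k}\int_B\widehat q_l\le\frac{\eta'}\eta+o(1).\qquad∎$$

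We now prove Theorem 2 by induction on the rounds, taking $\epsilon\le\epsilon_0$. Suppose every estimate produced so far has error at most $\epsilon$. Then $\|w_l\|\le\epsilon$ for $l\notin S$, and $\dim V\le2K$. Condition on the past and on the event in Lemma 2.

Apply Lemmas 4 and 5 with $\eta'=\eta p/2$. At least $p|S|$ indices in $S$ have $Q_k(A_k)\ge p$, and every index has $\sum_{l\ne k}Q_l(A_k)\le2\eta$. By Chernoff bounds, with probability $1-O(1/K)$, all of the former indices pass the test in Step 3, and each $A_k$ receives at most $4\eta H$ points from other clusters.

For any index that passes the test,

$$\widehat u_k+(I-P)\bar x_k-c_k=(\widehat u_k-u_k)+\frac1{N_k}\sum_i(w_{z_i}-w_k)+\frac1{N_k}\sum_i(I-P)g_i ,$$

where the sums run over its selected points. The first two terms have total norm at most $K^{-2}+16\eta/p$.

The vectors $(I-P)g_i$ are independent of the labels and of the selection. With probability $1-O(1/K)$, every coordinate of the last term is therefore at most $\sigma\sqrt{8\ln d/N_k}$ in magnitude, simultaneously for all such $k$.

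For any vector, keeping its $s$ largest entries gives an error at most twice its error on the union of the retained support and the support of $c_k$. That union has at most $2s$ elements, so

$$\|\widehat c_k-c_k\|\le2K^{-2}+\frac{32\eta}p+2\sigma\sqrt{\frac{32\,s\ln d}{pH}}\le\epsilon$$

for large $C$ and $K$. This completes the induction.

Each round removes at least a $p$ fraction of $S$, so $S$ becomes empty within the allowed $O(\ln K)$ rounds. The total failure probability is $O(\ln K/K)$. Since $\sigma^2\ln K=O(1)$, the number of points is $O(Ks\ln d)+K^{O(1)}$. The algorithm stores only a basis of $V$, its estimates and running sums, which take $O(Kd)$ numbers. ∎

## C. Proof of Theorem 3

**Part (a).** Use the star, with $\delta\le\min\{\Delta,\Delta_0\}$ so small that Lemma 1 holds with $\gamma\ge4\delta^2/\tau^2$. Let $P_f$ be the law of a point when $f_1=f$, and let $P_0$ be the law with $f$ replaced by zero.

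The likelihood ratio is $1+\pi_1(y)(\Lambda_f-1)$, where $\Lambda_f$ is the likelihood ratio of a Gaussian shift by $f$ in the hidden coordinates. Under $P_0$, $\pi_1(y)$ and $\Lambda_f$ are independent. Hence

$$\mathrm{KL}(P_f\|P_0)\le\chi^2(P_f\|P_0)=\mathbb E\pi_1^2\,\big(e^{\delta^2/\sigma^2}-1\big)\le K^{-1-\gamma/2}.$$

The Gilbert-Varshamov bound gives a set $\mathcal F$ of $e^{\Omega(s)}$ vectors of norm $\delta$, supported on $s-2$ hidden coordinates, at mutual distance at least $\delta$. Draw $f$ uniformly from $\mathcal F$. A $(\delta/3)$-recovery places $f$ in a list of at most $K$ candidates. By Fano's inequality for lists, this has probability at most

$$\frac{nK^{-1-\gamma/2}+\ln2}{\ln(|\mathcal F|/K)},$$

which is $o(1)$ for $c=\gamma/4$. ∎

**Part (b).** We search exhaustively for a subspace in which labels can be decoded, and use the warm start to check proposed labels.

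Choose $r\in(0,\Delta_0)$ and $\tau'>\tau$ with $\tau'^2<\Psi(r)$. We may assume $\epsilon\le\min\{r,\epsilon_0\}$, where $\epsilon_0$ comes from Lemma 3 at noise level $\tau'$. In this part, set $\eta=\epsilon/10^4$.

*Checking labels.* Let $1+\nu^2=\tau'^2/\tau^2$. Split each point into $x'=x+\nu g'$ and $x''=x-g'/\nu$, where $g'\sim\mathcal N(0,\sigma^2I)$ is fresh. Given $z$, these are independent Gaussians with mean $c_z$. The first has noise level $\tau'$, and the second has variance $O(\sigma^2)$ per coordinate.

Use Lemma 2 once to estimate each $\langle v_k,c_k\rangle$ by a number $t_k$, with error $o(1)$. A proposed label $k$ is *confirmed* if $\langle v_k,x''\rangle\ge t_k-\beta/2$, and is *rejected* otherwise. By Lemma 2, given $z$ and $x'$, this decides whether $z=k$ with error probability $o(1)$.

*Candidate rules.* Proceed in rounds. Suppose the centers outside $S$ have been estimated within $\epsilon$, and let $m=|S|$. A rule is specified by two choices.

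1. Choose $m$ vectors from an $\epsilon$-net of the $s$-sparse vectors in the unit ball. Let $V$ be their span together with the existing estimates.
2. Choose $\widehat u_1,\dots,\widehat u_K$ from a $K^{-2}$-net of the unit ball of $V$.

The rule proposes $k\in S$ when $Px'\in A_k$, with (2) taken at noise level $\tau'$, and otherwise abstains. The sets $A_k$ are disjoint because $\eta<1$. Since $\dim V\le K$, the logarithm of the number of rules is $O(ms\ln d+K^2\ln K)$.

For a rule, define

$$a_k=K\Pr(\text{it proposes }k,\ z=k)\le1,\qquad b_k=K\Pr(\text{it proposes }k,\ z\ne k),$$

and let $\bar a,\bar b$ be the averages over $S$. Some choice of $V$ has $\|w_l\|\le\epsilon$ for all $l$. Lemma 3 with $F=[K]$ and Lemma 5 with $\eta'=\eta^2/2$ then give a rule with $\bar a\ge1-\eta$ and $\bar b\le2\eta$.

*Choosing a rule.* On a fresh batch, score each rule by $K/m$ times the fraction of points with a confirmed proposal, minus $K/m$ times the fraction with a rejected one. The score is an average of independent terms that are bounded by $K/m$ and have second moment at most $(K/m)(1+\bar b)$. Its expectation is within $o(1)(1+\bar b)$ of $\bar a-\bar b$.

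By Bernstein's inequality and a union bound, $O(Ks\ln d+K^3\ln K)$ points put every score within $2\eta(1+\bar b)$ of $\bar a-\bar b$, with probability at least $1-1/K$. The highest score is then at least $1-6\eta$, and a rule attaining it satisfies

$$(1-\bar a)+\bar b/2\le8\eta .$$

For this rule, Markov's inequality shows that at least half of the indices in $S$ have $a_k\ge1-16\eta$ and $b_k\le32\eta$.

*Estimating centers.* Apply the chosen rule to $KH$ fresh points. Accept $k$ if it is proposed at least $H/2$ times and rejected at most $100\eta H$ times. By Chernoff bounds, the following hold together with probability $1-O(1/K)$:

- every index with $a_k\ge1-16\eta$ and $b_k\le32\eta$ is accepted;
- no index with $b_k\ge200\eta$ is accepted;
- every index with $b_k<200\eta$ is wrongly proposed at most $400\eta H$ times.

For each accepted $k$, average $x''$ over all points for which $k$ was proposed, and keep the $s$ entries of largest magnitude. Wrong proposals shift the average by at most $1600\eta$.

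Proposals depend only on $x'$. The Gaussian coordinate bound from Appendix B therefore holds simultaneously for all indices proposed at least $H/2$ times, whether accepted or not. Each new estimate has error at most

$$3200\eta+O\big(\sigma\sqrt{s\ln d/H}\big)\le\epsilon$$

for large $C$. Each round at least halves $S$, so $O(\ln K)$ rounds suffice, and the total failure probability is $o(1)$. ∎
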